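# The Minimax Cost of Locating Dynamic Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal on a $d$-dimensional grid of $n$ sites is dynamic group sparse if it lives on at most $q$ connected groups of unknown shape, with $k$ sites in total. We determine how many i.i.d. Gaussian measurements are needed to *locate* the groups, that is, to find a mask of $O(tk)$ sites holding most of the energy. With $b$ coefficients per site and $H=q\log(en/q)$, the order is

$$\Psi=H+\sqrt{bk(k+H)/R}.$$

For $k\ge H$, the factor $R$ has order $k/H$ on the line, $1+\log\min(t,k/H)$ in the plane, and $1$ in higher dimensions. This can be far below the number $bk$ of nonzeros.

One back-projection and a linear-time pruning step attain the bound for each fixed signal, with arbitrary amplitudes, under Gaussian noise no stronger than the signal. The matching lower bound holds for every method when $n/q$ is large and $t(k/q)^d\le(n/q)^{1-\eta}$ for a fixed $\eta>0$. It holds at any fixed signal-to-noise ratio, and also without noise if $q\ge2$ and $k\ge H$.

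## 1. Introduction

In compressive sensing a signal $x$ is observed through

$$y=\Phi x+e. \tag{1}$$

Here $\Phi$ has $m$ rows of independent $N(0,1)$ entries, and $e\sim N(0,\sigma^2I)$ is independent of $\Phi$. Huang, Huang and Metaxas [1] proposed the dynamic group sparse (DGS) model, in which $k$ nonzeros form $q$ clusters of unknown size, shape and position. They gave a restricted isometry bound of $O(k+q\log(n/q))$ rows, and a pruning rule that scores each entry together with its neighbors. Model-based recovery [2] and Steiner forest projections [3] give efficient algorithms with guarantees of this order.

The term $k$ cannot be removed from such bounds, because there are $k$ values to determine. But the motivating application in [1] is background subtraction, where the wanted output is a foreground mask. This raises two questions. Is finding the groups cheaper than recovering them? And how should neighboring energies be combined to find them?

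One line of earlier work studies compressive localization of special clusters. Balakrishnan et al. [4] treat a single rectangular block of positive signal. Krishnamurthy et al. [5] treat clusters of small cut size with adaptive measurements.

A second line studies detection of a cluster of constant amplitude from direct observations. Arias-Castro, Candès and Durand [6] obtain the rate for bands around paths up to a factor $(\log n)^{3/2}$, and a sharp rate for very small connected sets. Arias-Castro et al. [7] detect a planar directed path with known start at amplitudes $\gg(\log n)^{-1/2}$. Chatterjee and Zeitouni [8] reach that order for crossing paths with unknown start, and theirs is the closest precedent for our planar upper bound. The lower bounds in [7, 8] use paths from [10] and are smaller by more than a factor $\sqrt{\log n}$. None of these works gives the rate for the DGS class.

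We find that rate up to constants, under the conditions in the abstract. For $b=1$ and $k\ge H$ it reads as follows.

| Dimension | Locating, with a mask of $O(tk)$ sites | Recovering |
|---|---|---|
| $d=1$ | $\sqrt{kH}$ | $k$ |
| $d=2$ | $k/\sqrt{1+\log\min(t,k/H)}$ | $k$ |
| $d\ge3$ | $k$ | $k$ |

With $b$ coefficients per site, as in color channels or pixel blocks, the last column grows by a factor $b$ and the middle one only by $\sqrt b$.

Section 2 collects the tools we use. Section 3 gives the algorithm and the upper bound, and Section 4 gives the lower bounds. Section 5 concludes.

## 2. Theory Review

Besides (1), we consider the *direct model* $y=x+e$. Constants $c,C$ depend only on $d$, and in Section 4 also on $\eta$. A primed random object is an independent copy. We use four known facts.

**Fact 1** [15]. For a standard Gaussian vector $g$ and a closed set $E$,
$$\mathbb P(g\in E)\,\mathbb P(\operatorname{dist}(g,E)\ge u)\le e^{-u^2/4}.$$

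**Fact 2** [9]. There is a law on infinite oriented paths from the origin in $\mathbb Z^3$ such that the number of edges shared by two independent paths has an exponential tail.

**Fact 3** [16]. An $m\times s$ standard Gaussian matrix with $m\le s$ has smallest singular value at least $\sqrt s-\sqrt m-u$, except with probability $e^{-u^2/2}$.

**Fact 4** (see [17]). Let $\sigma>0$, $\|x\|=\|x'\|$ and $\tau^2=\|x\|^2+\sigma^2$. Under $\mathbb P_0$, let $y\sim N(0,\tau^2I)$ be independent of $\Phi$. The likelihood ratios of (1) with respect to $\mathbb P_0$ satisfy
$$\mathbb E_0\mathcal L_x\mathcal L_{x'}=(1-\langle x,x'\rangle/\tau^2)^{-m}.$$

Since $-\log(1-u)\le u/(1-u)$, Fact 4 gives

$$\mathbb E_0\mathcal L_x\mathcal L_{x'}\le 1+\exp\big(m\langle x,x'\rangle/\sigma^2\big). \tag{2}$$

In the direct model, (2) holds with $m=1$ and $\mathbb P_0=N(0,\sigma^2I)$.

## 3. Dynamic Group Localization

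### 3.1. Dynamic Group Sparse Data

Let $\Omega=\{0,\dots,N-1\}^d$ be the nearest-neighbor grid, with $N$ a power of two and $n=N^d$. Each site carries $b\ge1$ real coefficients. Let $1\le q\le k\le n$.

**Definition ($\mathcal G_{k,q}$).** *A signal belongs to $\mathcal G_{k,q}$ if it vanishes outside a set $S$ of at most $k$ sites with at most $q$ connected components.*

This is the union of subspaces considered in [1]. Values inside $S$ are arbitrary and may be zero. A *mask* is a set of sites $\hat S$ computed from the data, and its *missed energy* is $\|x_{\hat S^c}\|^2$.

Fix $1\le t\le n/k$ and put

$$H=q\log(en/q),\qquad \rho=\max(1,k/H),\qquad \kappa=\max(1,H/k).$$

Define $r$ and $R$ by the following table.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $r$ is the largest power of two at most | $\rho$ | $\min(t,\rho)$ | $1$ |
| $R$ equals | $r$ | $1+\log_2r$ | $1$ |

Then $r\le N$, and our rate is

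$$\Psi=H+\sqrt{bk(k+H)/R}. \tag{3}$$

Multiplying $t$ by a constant changes $\Psi$ by at most a constant factor.

A *cell* is a dyadic cube of side $r$. A *tree* is a possibly empty family $\mathcal T$ of dyadic cubes of side at least $r$ that is closed under taking parents. Its cost is

$$c(\mathcal T)=2^d|\mathcal T|+\kappa\cdot\#\{\text{cells in }\mathcal T\}.$$

A tree with $j$ cubes is described by $2^dj$ bits, so

$$\sum_{\mathcal T}e^{-c(\mathcal T)}\le3. \tag{4}$$

Let $\mathcal T^*$ be the tree of cubes meeting $S$, and let $\bar k=3\cdot2^dk$.

**Lemma 1:** *For $2^j\le r$, the set $S$ meets at most $\bar k/2^j$ dyadic cubes of side $2^j$. Moreover $c(\mathcal T^*)\le M$, where $M=C_1\kappa k/r$ for a constant $C_1\ge3\cdot2^d$, and $M\ge H$.*

**Proof:** Walk around a spanning tree of each component, and cut the walks into stretches of $2^j$ sites. There are at most $2k/2^j+q$ stretches, and each meets at most $2^d$ cubes of side $2^j$. For $2^j\le r$ we have $q\le k/2^j$, which gives the first claim. Also

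$$|\mathcal T^*|\le\sum_{2^j\ge r}\min\{2^d(2k/2^j+q),\,n/2^{jd}\}\le C(k/r+H).$$

The remaining claims follow from $H\le\kappa k/r$. ∎

### 3.2. Pyramid Pruning

The rule in [1] adds the energies in one fixed neighborhood. In the plane we pool neighbors at every scale up to $r$, and apply the convex function

$$\phi(u)=\log\frac{1+e^u}{2}=\frac u2+\log\cosh\frac u2$$

between scales.

> **Algorithm 1. *Pyramid pruning***
>
> **Input:** a vector $z$ indexed like $x$; the parameters $r,R,\kappa$.
>
> 1. Set $\lambda=\frac1{10}\min\{1,\sqrt{\kappa/(bR)}\}$ and $\psi(u)=\lambda u^2+\frac12\log(1-2\lambda)$.
> 2. If $d\ne2$, score each cell $Q$ by $U_Q=\sum_{i\in Q}\psi(z_i)$, summing over its coefficients.
> 3. If $d=2$, score single sites by that formula. Then score the dyadic squares of side $2,4,\dots,r$ by $U_Q=\sum_{Q'\text{ child of }Q}\phi(U_{Q'})$.
> 4. Find a tree $\hat{\mathcal T}$ maximizing $\sum_{\text{cells }Q\in\mathcal T}U_Q-2c(\mathcal T)$.
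>
> **Output:** the union $\hat S$ of the cells of $\hat{\mathcal T}$.

Step 4 is the usual bottom-up pruning of a dyadic tree [13], so the algorithm takes $O(nb)$ operations. Step 3 computes a likelihood ratio for fractal percolation, a hidden Markov tree in the sense of [12]. Comparing random paths with fractal percolation is an idea from [11].

We first bound scores of this type from below. The combination of a second moment, convexity and concentration comes from the study of directed polymers [14]. For a set $T$ of coefficients, write $\nu(T)=\sum_{i\in T}\theta_i^2$.

**Lemma 2:** *Let $T$ be a random set of coefficients, let $0<\lambda\le1/10$, and put $F(z)=\log\mathbb E_T\exp\sum_{i\in T}\psi(z_i)$. Suppose that $L\ge4$ and*

$$\log\mathbb Ee^{12\lambda^2|T\cap T'|}\le L\le\log\mathbb Ee^{\lambda\nu(T)/80}.$$

*Then $\mathbb P(F(z)<L)\le e^{-L}$ for $z\sim N(\theta,I)$.*

**Proof:** Put $X=\lambda\nu(T)/80$. Some integer $s\ge L/2$ satisfies $\mathbb P(X\ge s)\ge e^{-2s}$. Otherwise we would have $\mathbb Ee^X\le e^{L/2+1}+\sum_{s\ge2}e^{1-s}<e^L$.

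Let $\pi$ be the law of $T$ given $X\ge s$, and define $F_\pi$ using this law. Then

$$F\ge F_\pi-2s,\qquad \mathbb E_{\pi\otimes\pi}e^{12\lambda^2|T\cap T'|}\le e^{6s}.$$

*Pure noise.* Let $g$ be standard Gaussian and $W=e^{F_\pi(g)}$, so that $\mathbb EW=1$. Tilt $\pi$ by $\exp\sum_{i\in T}\psi(g_i)$, and let $p_i$ be the tilted probability that $i\in T$. Then $\partial_iF_\pi(g)=2\lambda g_ip_i$. Hence $\|\nabla F_\pi(g)\|^2$ is the mean of $\sum_{i\in T\cap T'}4\lambda^2g_i^2$ over two independent tilted samples. Jensen's inequality gives

$$\mathbb E\big[W^2e^{\|\nabla F_\pi(g)\|^2}\big]\le\mathbb E_{\pi\otimes\pi}\Big(\frac{1-2\lambda}{\sqrt{1-4\lambda-8\lambda^2}}\Big)^{|T\cap T'|}\le e^{6s},$$

because the base is at most $e^{12\lambda^2}$.

By the Paley–Zygmund and Markov inequalities, the set $E=\{W\ge\frac12,\ \|\nabla F_\pi\|^2\le14s\}$ has probability at least $\frac14e^{-6s}-4e^{-8s}\ge e^{-8s}$. By Fact 1, $g$ lies within $\sqrt{56s}$ of $E$, except with probability $e^{-6s}$. Since $F_\pi$ is convex, this gives

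$$F_\pi(g)\ge-\log2-28s\ge-29s.$$

*Adding the signal.* The Poisson mixture representation of the noncentral chi-square law lets us write $z_i^2=g_i^2+V_i$ in distribution. Here the $V_i\ge0$ are independent of each other and of $g$, and $\mathbb Ee^{-uV_i}=\exp(-u\theta_i^2/(1+2u))$. By Jensen's inequality,

$$F_\pi(z)\ge F_\pi(g)+\lambda\sum_ip_iV_i.$$

Every set in the support of $\pi$ has $\lambda\nu(T)\ge80s$, so $\lambda\sum_ip_i\theta_i^2\ge80s$. Thus $\mathbb E[e^{-\lambda\sum p_iV_i}\mid g]\le e^{-40s}$, and $\lambda\sum p_iV_i\ge33s$ except with probability $e^{-7s}$.

Altogether $F(z)\ge33s-29s-2s\ge L$, except with probability $2e^{-6s}\le e^{-L}$. ∎

**Lemma 3:** *Let $z\sim N(\theta,I)$, with $\theta$ supported on $S$. Let $\mathcal A$ be a fixed family of cells of $\mathcal T^*$ on which $\theta$ has energy $\mathcal E\ge C_2\Psi$, for a sufficiently large constant $C_2$. Then*

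$$\mathbb P\Big(\sum_{Q\in\mathcal A}U_Q<4M\Big)\le e^{-4M}.$$

**Proof:** We apply Lemma 2 with $L=4M$.

*The case $d\ne2$ or $r=1$.* Each cell has $bR$ coefficients. Let $T$ consist of all coefficients in $\mathcal A$, so that $F=\sum_{\mathcal A}U_Q$. The first hypothesis holds because $12\lambda^2bR|\mathcal A|\le\kappa|\mathcal A|\le M$. The second holds once $\mathcal E\ge320M/\lambda$, and

$$M/\lambda=10C_1\max\{\kappa k/r,\ k\sqrt{b\kappa R}/r\}\le C\Psi.$$

*The case $d=2$ and $r=2^D>1$.* Now $\kappa=1$, $R=D+1$ and $\lambda=1/(10\sqrt{bR})$. Keep every cell of $\mathcal A$, and keep each child of a kept square independently with probability $1/2$. Let $T$ consist of the coefficients at the kept sites. Again $F=\sum_{\mathcal A}U_Q$.

Let $v_j$ be the logarithm of the expectation of $e^{12\lambda^2|T\cap T'\cap Q|}$, given that a square $Q$ of side $2^j$ is kept in both copies. Then $v_0=0.12/R$ and, while $v_j\le1$,

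$$v_{j+1}=4\log\big(\tfrac34+\tfrac14e^{v_j}\big)\le v_j(1+v_j).$$

Induction gives $v_j\le v_0(1+1/R)^j\le1/R$ for $j\le D$. So the first hypothesis holds, since $|\mathcal A|v_D\le M$.

Next let $u_Q$ be the logarithm of the expectation of $e^{\lambda\nu(T\cap Q)/80}$, given that $Q$ is kept. These numbers are nonnegative, vanish when $Q$ misses $S$, and obey the recursion of step 3. Put

$$a_j=\frac{2^j}{\bar k}\sum_Q u_Q,$$

where the sum runs over squares of side $2^j$ inside $\mathcal A$. By Lemma 1 it has at most $\bar k/2^j$ nonzero terms. Since $\phi$ is convex and $\phi(0)=0$,

$$a_{j+1}\ge2\phi(a_j)\ge a_j\big(1+\tfrac15\min(a_j,1)\big). \tag{5}$$

If $a_D<1$, then (5) gives $1/a_j-1/a_{j+1}\ge1/6$ for all $j<D$, and therefore $1/a_0>R/6$. But $a_0=\lambda\mathcal E/(80\bar k)$. Hence $\mathcal E\ge4800\,\bar k\sqrt{b/R}$ implies $a_D\ge1$, that is,

$$\log\mathbb Ee^{\lambda\nu(T)/80}\ge\bar k/r.$$

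Multiplying $\nu$ by a factor $w\ge1$ multiplies the left side by at least $w$, by Jensen's inequality. Take the constant $w=4Mr/\bar k$. The second hypothesis then holds once $\mathcal E\ge Ck\sqrt{b/R}$. ∎

Inequality (5) explains the planar gain. Each scale adds only a second-order amount to the signal, but these amounts accumulate over $\log r$ scales, whatever the shapes and amplitudes.

### 3.3. Background Subtraction

Subtracting a known background from a noisy frame gives the direct model. Subtracting its measurements from those of a compressive camera gives (1). The following theorem covers both.

**Theorem 1:** *Fix $x\in\mathcal G_{k,q}$ and $1\le t\le n/k$. In each case below, with probability at least $1-Ce^{-H}$, Algorithm 1 returns at most $Ctk$ sites and satisfies the stated bound.*

*(a) In the direct model with $\sigma>0$, applied to $z=y/\sigma$,*
$$\|x_{\hat S^c}\|^2\le C\Psi\sigma^2.$$

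*(b) In model (1) with $m\ge2$, $\sigma\ge0$ and $x\neq0$, applied to $z=\Phi^Ty/\|y\|$,*
$$\|x_{\hat S^c}\|^2\le C\,\frac{\Psi}{m}\,(\|x\|^2+\sigma^2).$$

In particular, when $\sigma\le\|x\|$, a mask holding a fraction $1-\varepsilon$ of the energy is found from $O(\Psi/\varepsilon)$ measurements.

**Proof:** First let $z\sim N(\theta,I)$ with $\theta$ supported on $S$.

The scores of cells outside $\mathcal T^*$ are independent and satisfy $\mathbb Ee^{U_Q}=1$. By (4), except with probability $3e^{-M}$, every tree satisfies

$$\sum_{\text{cells }Q\in\mathcal T\setminus\mathcal T^*}U_Q\le c(\mathcal T)+M.$$

Comparing $\hat{\mathcal T}$ with $\hat{\mathcal T}\cap\mathcal T^*$ in step 4 shows that this sum for $\hat{\mathcal T}$ is at least $2c(\hat{\mathcal T})-2M$. Hence $c(\hat{\mathcal T})\le3M$, and

$$|\hat S|\le3Mr^d/\kappa=3C_1kr^{d-1}\le3C_1tk.$$

Comparing $\hat{\mathcal T}$ with $\hat{\mathcal T}\cup\mathcal T^*$ shows that the cells of $\mathcal T^*\setminus\hat{\mathcal T}$ have total score at most $2M$. There are at most $2^M$ families of cells of $\mathcal T^*$. By Lemma 3, except with probability $e^{-3M}$, every such family with energy at least $C_2\Psi$ has total score at least $4M$. Therefore $\|\theta_{\hat S^c}\|^2<C_2\Psi$. Taking $\theta=x/\sigma$ proves (a).

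For (b), put $\tau^2=\|x\|^2+\sigma^2$. Given $y$, row $i$ of $\Phi$ is Gaussian with mean $y_ix/\tau^2$ and covariance $\Sigma=I-xx^T/\tau^2$, independently over $i$. Thus

$$z\overset{d}{=}\chi_m\,x/\tau+N(0,\Sigma),$$

with independent terms, where $\chi_m$ has the chi distribution with $m$ degrees of freedom.

The log-density of $\chi_m$ has second derivative at most $-1$ and is maximal at $\sqrt{m-1}$. Its maximum is bounded uniformly in $m$, by Stirling's formula. So the density of $\chi_m$ is at most $C$ times that of $N(\sqrt{m-1},1)$.

Consequently the law of $z$ is at most $C$ times $N(\theta,I)$, with $\theta=\sqrt{m-1}\,x/\tau$. The first part of the proof applies, with its failure probability multiplied by $C$. ∎

## 4. Lower Bounds

### 4.1. Hiding Independent Groups

We use a second-moment bound on reconstruction, in the spirit of [18].

**Lemma 4:** *Let $\Omega_1,\dots,\Omega_L$ be disjoint sets of sites. Let $S_l\subseteq\Omega_l$ be independent random sets of exactly $s$ sites. Suppose that $\beta>0$ and, for every $l$,*

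$$\mathbb E\big[|S_l\cap S_l'|\,e^{\beta|S_l\cap S_l'|}\big]\le\frac{s^2L}{128\,tk}. \tag{6}$$

*Let $\sigma>0$ and $0<\mathcal E\le Ls\max(\beta,\sqrt{2b\beta})$. Give all coefficients on $\bigcup_lS_l$ independent random signs and a common magnitude, chosen so that $\|x\|^2=\mathcal E\sigma^2/m$.*

*Then in model (1), every mask of at most $tk$ sites misses at least half of the energy in expectation. The same holds in the direct model with $m=1$.*

**Proof:** The magnitude is $\sigma\sqrt{\mu/m}$, where $\mu=\mathcal E/(Lsb)$. Since $\log\cosh\mu\le\min(\mu,\mu^2/2)$, we have $b\log\cosh\mu\le\beta$.

At most $L/4$ regions contain more than $4tk/L$ sites of the mask. Discard the mask in those regions, and call what remains in region $l$ the set $\hat S_l$. This loses at most a quarter of the energy.

Fix $l$. Condition on the signal outside $\Omega_l$ and on any internal randomness of the method. Subtract the known contribution from $y$, leaving the same model with signal $x_l=x_{\Omega_l}$. By Cauchy–Schwarz,

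$$\begin{aligned}
\mathbb E|\hat S_l\cap S_l|&=\mathbb E_0\sum_{v\in\hat S_l}\mathbb E_{x_l}\big[\mathcal L_{x_l}1_{v\in S_l}\big]\\
&\le\Big(\frac{4tk}{L}\ \mathbb E\big[|S_l\cap S_l'|\ \mathbb E_0\mathcal L_{x_l}\mathcal L_{x_l'}\big]\Big)^{1/2}.
\end{aligned}$$

By (2), the average of $\mathbb E_0\mathcal L_{x_l}\mathcal L_{x_l'}$ over the signs is at most

$$1+(\cosh\mu)^{b|S_l\cap S_l'|}\le2e^{\beta|S_l\cap S_l'|}.$$

Now (6) gives $\mathbb E|\hat S_l\cap S_l|\le s/4$. So the original mask holds at most half of the energy in expectation. ∎

### 4.2. Random Curves

We next need random sets that are cheap to connect and rarely overlap. Put $\Gamma(h)=\log_2h$ if $d=2$, and $\Gamma(h)=1$ if $d\ge3$.

**Lemma 5:** *Let $d\ge2$ and $h=2^J\ge2$. There is a random set $P\subset\mathbb Z^d$ of exactly $h$ sites, always contained in a connected set of at most $5h$ sites that includes the origin, such that*

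$$\mathbb E\exp\big(c_0|P\cap P'|/\Gamma(h)\big)\le2$$

*for a constant $c_0>0$.*

The planar construction assigns random slopes to dyadic intervals, following Häggström and Mossel [10]. Their slope increments must be absolutely summable, which allows size $1/J$ when all scales are treated equally. Ours have size $1/\sqrt J$. The proof also uses the improbability that nearby intersections have the same slope, rather than a predictability profile.

**Proof:** For $d\ge3$, dilate the path of Fact 2 by two and take the midpoints of its first $h$ edges.

Let $d=2$ and $a=J^{-1/2}$. Give each dyadic interval $K\subseteq\{0,\dots,h-1\}$ an independent variable $\xi_K$, uniform on $[-a,a]$. Put

$$B_K=\sum_{K'\supseteq K}\xi_{K'},\qquad v(u)=B_{\{u\}},\qquad f(u)=\sum_{u'<u}v(u').$$

With an independent $Z$ uniform on $\{0,\dots,h-1\}$, set

$$P=\{(u,Z+\lfloor f(u)\rfloor):0\le u<h\}.$$

Since $\mathbb Ev(u)^2\le1$, the event $\sum_u|v(u)|\le2h$ has probability at least $1/2$. On this event a staircase of at most $5h$ sites joins $P$ to the origin. We first work without conditioning on this event, and we fix $P'$ to be the graph of an arbitrary function.

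*Step 1: meeting $P'$ in prescribed columns.* Let $A=\{u_1<\dots<u_p\}$. Its *gaps* are the intervals $G=[u_i,u_{i+1})$. The *fork* $I_G$ is the smallest dyadic interval containing both $u_i$ and $u_{i+1}$. The forks are exactly the dyadic intervals whose two halves both meet $A$, and distinct gaps have distinct forks.

Let $\Delta_G\ge1$ be the number of levels from $I_G$ up to the next fork. For the top fork, count up to a fictitious parent of the whole interval. We claim that

$$\mathbb P(P\text{ meets }P'\text{ in every column of }A)\le\frac1h\prod_G\frac{C}{|I_G|}\sqrt{\frac J{\Delta_G}}\Big(\frac{|I_G|}{|G|}\Big)^{3/2}. \tag{7}$$

Given $f$, at most one value of $Z$ works, which gives the factor $1/h$. In addition, the average $\bar v_G$ of $v$ over each gap must lie in a prescribed interval of length $2/|G|$. So it is enough to bound the joint density of these averages.

Split each gap into its maximal dyadic intervals. There are at most two of each size, and the largest has length at least $|G|/4$. Freeze all $\xi_K$ with $K$ strictly inside one of these intervals. Then

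$$\bar v_G=\zeta_G+\sum_{K\text{ maximal in }G}\frac{|K|}{|G|}B_K$$

for a constant $\zeta_G$. Since $|B_K-B_{I_G}|\le a\log_2(|I_G|/|K|)$, we have

$$|\bar v_G-\zeta_G-B_{I_G}|\le Ca\,l_G,\qquad l_G=1+\log_2(|I_G|/|G|). \tag{8}$$

Now condition also on the variables of intervals contained in no gap. These determine every $B_{I_G}$, and the averages become independent. Each average has density at most $2/a$, because of the variable of its largest maximal interval. By (8), its density at a given point vanishes unless $B_{I_G}$ lies in a fixed interval of length $Cal_G$.

The increments of $B$ from each fork to the forks just below it, together with its value at the top fork, use disjoint sets of variables. The one ending at $I_G$ is a sum of $\Delta_G$ uniforms, so its density is at most $C/(a\sqrt{\Delta_G})$. Exposing the forks from the top down, all the interval constraints hold with probability at most $\prod_G Cl_G/\sqrt{\Delta_G}$.

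The joint density of the averages is therefore at most $\prod_GCl_G\sqrt{J/\Delta_G}$. Since $l_G\le C(|I_G|/|G|)^{1/2}$, this proves (7).

*Step 2: summing over $A$.* Put $\gamma=e^{c_0/J}-1$ and $\alpha=C\gamma$, with $C$ from (7). Let $w(A)$ be the product in (7) with $C$ replaced by $\alpha$. Expanding the exponential over subsets gives

$$\mathbb Ee^{c_0|P\cap P'|/J}\le1+\frac\gamma h\sum_{A\ne\emptyset}w(A). \tag{9}$$

For a dyadic $K$ and a nonempty $A\subseteq K$, define $w_K(A)$ in the same way, but measure the top fork's $\Delta$ up to the parent of $K$. For $|K|=2^j$, put

$$\omega_K(A)=\Big(\frac{|K|}{\min A-\min K+1}\cdot\frac{|K|}{\max K-\max A+1}\Big)^{3/4},$$

$$Y_j=\frac1{|K|}\sum_{\emptyset\ne A\subseteq K}w_K(A)\,\omega_K(A).$$

Note that $\omega_K\ge1$. We use two inequalities for these weights.

First, suppose $A\subseteq I$, where $I$ is the $i$-th of the $p$ dyadic subintervals of $K$ of its size. Then

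$$\omega_K(A)\le\Big(\frac{p^2}{i(p+1-i)}\Big)^{3/4}\omega_I(A).$$

These prefactors sum over $i$ to at most $14p$.

Second, suppose $I$ is the top fork of $A$. Let $I_0,I_1$ be its halves, let $A_\epsilon=A\cap I_\epsilon$, and let $G$ be the middle gap. Then $|G|$ is at least each of $\max I_0-\max A_0+1$ and $\min A_1-\min I_1+1$. Hence

$$(|I|/|G|)^{3/2}\,\omega_I(A)\le8\,\omega_{I_0}(A_0)\,\omega_{I_1}(A_1).$$

For $|I|=2^i$, the sum of $w_K(A)\omega_I(A)$ over all $A$ with top fork $I$ is therefore at most

$$2\alpha|I|\sqrt{J/(j-i+1)}\;Y_{i-1}^2.$$

Summing over $I$ by the first inequality, and adding the singletons, we get

$$Y_j\le14\Big(1+2\alpha\sum_{i=1}^j\sqrt{\frac J{j-i+1}}\;Y_{i-1}^2\Big).$$

The square roots sum to at most $2J$. For small $c_0$ we have $4\cdot28^2\alpha J\le1$, and induction gives $Y_j\le28$ for all $j\le J$. So (9) is at most $1+28\gamma$.

Finally, condition on $\sum_u|v(u)|\le2h$. This at most doubles each term with $A\ne\emptyset$, giving $1+56\gamma\le2$ for small $c_0$. Average over $P'$. ∎

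### 4.3. The Minimax Rate

**Theorem 2:** *For every $d$ and $0<\eta<1$ there are $c,n_0>0$ with the following property. Suppose that*

$$n/q\ge n_0,\qquad t\,(k/q)^d\le(n/q)^{1-\eta}.$$

*(a) Let $\sigma>0$ and $0<\mathcal E\le c\Psi$. There is a distribution on $\mathcal G_{k,q}$, with $\|x\|^2=\mathcal E\sigma^2/m$, under which every mask of at most $tk$ sites misses at least half of the energy in expectation. This holds in model (1), and in the direct model with $m=1$.*

*(b) Let $\sigma=0$, $q\ge2$, $k\ge H$ and $m\le c\Psi$ in model (1). For every method returning at most $tk$ sites, some $x\in\mathcal G_{k,q}$ has expected missed energy at least $\|x\|^2/5$.*

Taking $\|x\|=\sigma$ in (a) shows that $m>c\Psi$ is necessary. Any other fixed signal-to-noise ratio changes only the constant.

**Proof:** Put $\ell=\lfloor k/q\rfloor$, $q'=\lceil q/2\rceil$ and $\Lambda=\log(n/q)$. One half of the grid contains at least $cn/\ell^d$ disjoint cubes of side $\ell$, which we call *slots*. Form $q'$ disjoint classes of $M_0\ge ct(n/q)^\eta$ slots each.

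Each construction below uses one slot per class, and within it a subset of a connected set of at most $\ell$ sites. So the signal belongs to $\mathcal G_{k,q}$. For (a), it suffices to verify (6) with a permitted energy of at least $c\Psi$.

*Segments.* Take the classes as the regions of Lemma 4. Let $S_l$ be a straight segment of $\ell$ sites in a uniformly chosen slot, and put $\beta=\eta\Lambda/(2\ell)$. The left side of (6) is

$$\ell(n/q)^{\eta/2}/M_0\le C(n/q)^{-\eta/2}\,\ell/t,$$

while the right side is at least $c\ell/t$. So (6) holds for large $n_0$.

The permitted energy is at least $c(H+\sqrt{bkH})$. This has order $\Psi$ if $d=1$, or if $\rho$ is bounded by a constant. It remains to obtain energy $ck\sqrt{b/R}$ when $d\ge2$ and $\rho$ exceeds a large constant.

A *chain* consists of $j$ independent sets from Lemma 5, translated to points spaced $10h$ apart on a coordinate line. These sets lie in fixed disjoint boxes, and together they lie in a connected set of at most $15hj$ sites. The chain fits in a slot if $15hj\le\ell$.

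*Chains in unknown slots.* Suppose $d\ge3$, or $d=2$ and $t\ge\sqrt\rho$. Take $j=\lceil\eta\Lambda/2\rceil$, and let $h$ be the largest power of two with $15hj\le\ell$. Then $h\asymp\rho$ and $\Gamma(h)\le CR$.

Again take the classes as regions. Let $S_l$ be a chain in a uniformly chosen slot, so that $s=hj\asymp\ell$. Put $\beta=c_0/\Gamma(h)$. By Lemma 5, the left side of (6) is at most

$$s2^j/M_0\le C(n/q)^{-\eta/2}\,\ell/t,$$

so (6) holds as before. The permitted energy is at least $q's\sqrt{2b\beta}\ge ck\sqrt{b/R}$.

*Chains in known slots.* Suppose $d=2$ and $t<\sqrt\rho$. Choose a power of two with $C_3t^2\le h<2C_3t^2$, for a large constant $C_3$. Since $t^2<\rho\le2\ell/\Lambda$, we have $15h\le\ell$ for large $n_0$.

Put a chain of $\lfloor\ell/(15h)\rfloor$ sets in one fixed slot of each class. This time each set of each chain has its own region, so $s=h$ and $L\ge ck/h$. Put $\beta=c_0/(2\log_2h)$.

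Since $ue^{\beta u}\le e^{2\beta u}/\beta$, the left side of (6) is at most $C\log h$. The right side is at least $ch/t\ge c\sqrt{C_3h}$, so (6) holds for large $C_3$. The permitted energy is at least $ck\sqrt{b/\log h}\ge ck\sqrt{b/R}$. This proves (a).

*No noise.* For (b), take the distribution from (a) with $\|x\|=1$ and $\sigma=1/2$. This is allowed when $m\le c\Psi$, after decreasing $c$.

Since $q\ge2$, that signal uses at most $q-1$ groups and $2k/3$ sites. Add a signal $x_0$ on a fixed connected set of $\lfloor k/3\rfloor$ sites in the other half of the grid. Give its $s_0=b\lfloor k/3\rfloor$ coefficients independent $N(0,1/s_0)$ values. Then $x+x_0\in\mathcal G_{k,q}$.

Let $\Phi_0$ be the corresponding columns of $\Phi$. Given $\Phi$, the term $\Phi x_0$ is Gaussian with covariance $\Phi_0\Phi_0^T/s_0$. Since $k\ge H$, we have $\Psi\le3bk$, so $m\le s_0/16$ for small $c$. By Fact 3, this covariance is at least $I/4$, except with probability $e^{-s_0/32}$.

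On that event, the noiseless data $\Phi(x+x_0)$ can be simulated from the noisy data in (a) by adding further Gaussian noise. Thus the mask misses expected energy at least $1/2-e^{-s_0/32}$ of $x$.

As $n_0$ grows, so does $s_0$, because $k\ge H\ge\log n_0$. Hence $\|x+x_0\|^2$ tends to $2$ in probability, and the expected missed fraction exceeds $1/5$ for large $n_0$. Some fixed signal does at least as badly as this average. ∎

### 4.4. Discussion

Under the conditions of Theorem 2, the two theorems identify $\Psi$ as the order of the number of Gaussian measurements needed for localization. They also identify $\Psi\sigma^2$ as the order of the smallest foreground energy that can be located uniformly over $\mathcal G_{k,q}$ in a directly observed frame.

For $t\ge\rho$, the factor $R$ has the order of the effective resistance of $\mathbb Z^d$ between a site and the sites at distance $\rho$. So for $b=1$ and long groups, locating is cheaper than recovering in exactly the dimensions where the lattice is recurrent. For thick objects the saving is polynomial in every dimension. If each object occupies boundedly many blocks, and there are $bk$ nonzeros in total, then $O(H+\sqrt{bkH})$ measurements suffice.

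The results have three limitations.

- Theorem 1 holds for each fixed signal, and its tuning uses the ratio $k/H$.
- The compressive lower bound concerns Gaussian matrices. Matrices designed for a known block structure can be cheaper [19].
- The hard signals may vanish on the sites that connect their groups, and our planar curves have no uniform slope bound. Lemma 5 therefore does not apply to the directed paths of [7, 8].

## 5. Conclusions

Finding dynamic groups can cost much less than recovering their values. In the sparse regime of Theorem 2, the cost is given up to constants by (3), for every fixed dimension and every block size. Pooling neighboring energies, the idea behind the pruning rule of [1], attains this cost in linear time after one back-projection, with the pooling repeated across scales in the plane. The leading constants, and the rate outside this sparse regime, remain open.

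## References

[1] J. Huang, X. Huang, and D. Metaxas. Learning with dynamic group sparsity. In *Proceedings of ICCV*, 2009.

[2] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Transactions on Information Theory*, 2010.

[3] C. Hegde, P. Indyk, and L. Schmidt. A nearly-linear time framework for graph-structured sparsity. In *Proceedings of ICML*, 2015.

[4] S. Balakrishnan, M. Kolar, A. Rinaldo, and A. Singh. Recovering block-structured activations using compressive measurements. arXiv:1209.3431.

[5] A. Krishnamurthy, J. Sharpnack, and A. Singh. Recovering graph-structured activations using adaptive compressive measurements. arXiv:1305.0213.

[6] E. Arias-Castro, E. Candès, and A. Durand. Detection of an anomalous cluster in a network. *Annals of Statistics*, 39(1):278–304, 2011.

[7] E. Arias-Castro, E. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36(4):1726–1757, 2008.

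[8] S. Chatterjee and O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. *Annals of Applied Probability*, 2018.

[9] I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 1998.

[10] O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Annals of Probability*, 1998.

[11] Y. Peres. Intersection-equivalence of Brownian paths and certain branching processes. *Communications in Mathematical Physics*, 1996.

[12] M. Crouse, R. Nowak, and R. Baraniuk. Wavelet-based statistical signal processing using hidden Markov models. *IEEE Transactions on Signal Processing*, 1998.

[13] D. Donoho. CART and best-ortho-basis: a connection. *Annals of Statistics*, 1997.

[14] P. Carmona and Y. Hu. On the partition function of a directed polymer in a Gaussian random environment. *Probability Theory and Related Fields*, 2002.

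[15] B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1991.

[16] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[17] G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. In *Proceedings of COLT*, 2019.

[18] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 2018.

[19] A. Andoni, K. Do Ba, and P. Indyk. Block heavy hitters. MIT CSAIL technical report, 2008.
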